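# Width-Free Margin Distribution Bounds for Deep ReLU Networks from Resilience on the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wang and Zhou stated a generalization bound for deep ReLU networks in terms of the margin distribution and noise-sensitivity parameters measured on validation data. Its complexity term is at least linear in the width, and it decays as $m^{-1/2}$ in the sample size $m$. We prove a bound for the original, deterministic network that uses only the training set and contains neither the width nor a product of weight norms. If the training examples withstand a relative perturbation $\varepsilon_i$ along the leading singular directions of each layer $i$, the test error is $\widetilde O(p^2\sum_i\varepsilon_i^{-2}/m)$, where $p$ is an effective rank. The quadratic dependence on the inverse margin and the rate $1/m$ are optimal up to logarithms. We also show that the earlier statement fails without an additional hypothesis, and that stability to Gaussian noise on the training set is not enough to repair it.

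## 1 Introduction

Deep networks often generalize although they have enough parameters to memorize their training data. Margin theory tries to explain this through the confidence of the predictions. The standard bounds divide the margin by a product of weight norms [BFT17, NBS18, GRS18], which can grow exponentially with depth even when the network is stable near the data. Arora et al. [AGNZ18] replaced this product by measured quantities called cushions, but their guarantee concerns a compressed network.

The distribution of margins has been central to the analysis of boosting [SFBL98, GZ13], and it predicts the generalization gap of deep networks in experiments [JKMB19]. Lyu, Wang and Zhou [LWZ22] combined it with cushions. Their bound concerns the original network and depends on the ratio $\lambda$ of the margin's standard deviation to its mean. It requires a validation set, and it grows with the width however large the cushions are.

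In this paper we remove both limitations. The contributions are as follows.

***PAC guarantee.*** Theorem 4.6 bounds the test error by the fraction of training examples that are not resilient, plus fast-rate terms. To our knowledge, it is the first bound for deterministic ReLU networks that is at once free of the width, free of norm products, and quadratic in the inverse margin, with layer sizes controlled by Frobenius norms alone. In terms of cushions, it removes the factor $(1+\lambda)/(1-\lambda)$ and gives test error $6\lambda^2+\widetilde O(1/m)$ (Corollary 4.7).

***Limits.*** Our stability condition is worst-case over a low-dimensional ball, whereas [LWZ22] considers random noise. Proposition 4.8 explains this choice: cushions and Gaussian noise stability on the training set are compatible with constant test error. It also shows that our dependence on the margin and on $m$ is optimal up to logarithms.

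Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related work

The closest work is the all-layer margin of Wei and Ma [WM20], from whom we take the idea of perturbing all layers simultaneously. Their bound avoids norm products, but it charges each layer $\sqrt{\text{width}}\cdot\|W_i\|_F$ or an entrywise $\ell_1$ norm. Nagarajan and Kolter [NK19] also treat the original network, at a cost in the inverse of the smallest pre-activation. The bound of Li and Xu [LX26] multiplies effective feature dimensions by layer widths.

Shamir [Sha26] recently proved a width-free sample complexity bound in terms of stable ranks. It involves the fourth power of the product of spectral norms divided by the accuracy.

Several of our tools come from this literature. Sampling and rescaling hidden units appears in [HJTW21, Sha26], and [Sha26] also separates the singular values above $1/2$. Telescoping over noise levels to remove the bias of a ReLU is due to Daniely and Granot [DG24], for two layers. The chaining in Lemma 5.2 follows Rudelson [Rud99], and Section 5.3 uses the classical relative deviation argument (see [CMS21]). Applying Cantelli's inequality to margins goes back to [LLM+06]. The new ingredients are the reduction of an arbitrary network to contractive ones (Lemma 4.5) and a uniform cover of those networks at the quadratic rate (Lemma 4.4).

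## 3 Notations

The training set consists of $m$ independent examples $(x,y)$ from a distribution $\mathcal D$, with $x$ in a Euclidean space and $y\in[k]$, $k\ge2$. A network $w=(W_1,\dots,W_d)$ computes
$$x^0=x,\qquad x^i=W_i\phi(x^{i-1}),\qquad f_w(x)=x^d .$$
Here $\phi$ is the ReLU, except that it acts as the identity on layer $0$. Each layer has at most $\rho$ output units. The margin of a score vector is $\gamma(z,y)=z_y-\max_{j\ne y}z_j$, and $L_0(f_w)=\Pr_{\mathcal D}[\gamma(x^d,y)\le0]$.

Vector norms are Euclidean unless indicated, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. With $\sigma_j$ denoting singular values, put
$$p(w)=\max\Big\{1,\ \max_i\sum_j\min\{1,\sigma_j(W_i)^2\}\Big\},\qquad b(w)=\max\{1,\max_i\|W_i\|_2\}.$$
Each inner sum is at most $\min\{\rho,\|W_i\|_F^2\}$. Let $E_i$ be the span of the right singular vectors of $W_i$ with singular value above $1/2$. Then $\dim E_i\le4p(w)$.

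The letter $C$ denotes an absolute constant that may change between occurrences. We adopt the usual measurability conventions for suprema over function classes.

## 4 Resilience rather than width

Subsection 4.1 gives the resilience conditions, Subsection 4.2 recalls the existing bounds, and Subsection 4.3 states our results.

### 4.1 Error-resilience conditions

**Definition 4.1 (Resilience).** Let $\varepsilon\in(0,1]^{d+1}$. An *$\varepsilon$-run* on $x$ is a sequence
$$z^0=x,\qquad z^i=W_i\big(\phi(z^{i-1})+\eta_i\big),\qquad \eta_i\in E_i,\quad \|\eta_i\|\le\varepsilon_is_{i-1},$$
where $s_i=\max_{j\le i}\|z^j\|$. The example $(x,y)$ is *$\varepsilon$-resilient* if $\gamma(z^d,y)>\varepsilon_{d+1}s_d$ for every such run. We write $\widehat L_\varepsilon(w)$ for the fraction of training examples that are not $\varepsilon$-resilient.

As a function of $\varepsilon$, the quantity $\widehat L_\varepsilon$ describes the empirical distribution of a margin that involves every layer. Only $4p(w)$ directions per layer are perturbed, whatever the width.

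The next definition connects this notion to cushions. Let $M^{i,j}$ be the map from the input of $W_i$ to layer $j\ge i$, so that $M^{i,j}(\phi(x^{i-1}))=x^j$.

**Definition 4.2 (Cushion conditions).** Let $\mu_i\in(0,1]$ and $c,\alpha,\kappa_i\ge1$, and let all $W_i$ be nonzero. For an example with $x\ne0$, consider the following conditions.

1. *Layer cushion:* $\mu_i\|W_i\|_F\|\phi(x^{i-1})\|\le\|x^i\|$ for all $i$.
2. *Activation contraction:* $\|x^i\|\le c\|\phi(x^i)\|$ for all $i<d$.
3. *Interlayer stability:* for all $i\le j$ and all $\eta,\eta'$ of norm at most $\|x^{i-1}\|/(2\alpha)$,
$$\big\|M^{i,j}(\phi(x^{i-1})+\eta)-M^{i,j}(\phi(x^{i-1})+\eta')\big\|\le\frac{\|x^j\|}{\|x^{i-1}\|}\Big(\kappa_i\|\eta-\eta'\|+\frac{\|\eta\|+\|\eta'\|}{4d}\Big).$$
4. *Margin contraction:* $\gamma(x^d,y)\ge\|x^d\|/\alpha$.

Conditions 1, 2 and 4 are those of [LWZ22], with correct classification included in 4. Condition 3 holds if $\kappa_i$ is a normalized local Lipschitz constant. It also holds if $\kappa_i$ bounds the normalized spectral norms of the Jacobians and the interlayer smoothness of [AGNZ18] is at least $4d$ throughout the ball.

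### 4.2 Existing results

Let $r$ and $\theta$ be the mean and standard deviation of the margin, and let $\lambda=\theta/r<1$. Let $\widehat L_{r,\theta}$ be the fraction of training margins outside $(r-\theta,r+\theta]$. The main theorem of [LWZ22] asserts that, with probability $1-\delta$, every network satisfies
$$L_0(f_w)\le\widehat L_{r,\theta}+O\left(\sqrt{\frac1m\Big[\Big(\frac{1+\lambda}{1-\lambda}\Big)^2\sum_{i=1}^d\frac{d\alpha^2c^2}{\mu_i^2\mu_{i\to}^2}+\ln\frac{6m}\delta\Big]}\right).\tag{1}$$
Here $\mu_{i\to}=\min\{\rho^{-1/2},\min_j\mu_{i,j}\}$, and $1/\mu_{i,j}$ is the normalized Frobenius norm of the Jacobian from layer $i$ to layer $j$. These constants are measured on validation data. The sum in (1) is always at least $\alpha^2d^2\rho$.

The bound of [WM20], with zero reference matrices and all-layer margin $\Gamma$ on every training example, has complexity
$$\widetilde O\Big(\Gamma^{-2}\Big(\sum_i\min\{\sqrt\rho\,\|W_i\|_F,\ \|W_i\|_{1,1}\}\Big)^2\Big).\tag{2}$$

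### 4.3 Main results

The idea is to treat the leading singular coordinates of each layer as additional inputs. What remains of the network is a contraction.

**Definition 4.3.** A *$p$-contractive network* of depth $q$ maps $\xi=(\xi_0,\dots,\xi_q)$ to $z^q(\xi)$, where
$$z^0=\xi_0,\qquad z^l=U_l\xi_l+S_l\phi(z^{l-1}),$$
and $\|U_l\|_2\le1$, $\|S_l\|_2\le\frac12$, $\|U_l\|_F^2\le p$, $\|S_l\|_F^2\le p$. The input and output dimensions are fixed, and the hidden widths are arbitrary.

**Lemma 4.4.** Let $1\le p\le t$ and $0<\varepsilon\le1$. Let $T$ be a finite set of pairs $(\xi,u)$ with all $\|\xi_l\|\le1$, $\|u\|\le1$ and $\ln|T|\le t$. In the pseudometric
$$\max_{(\xi,u)\in T}|\langle u,z^q(\xi)-\hat z^q(\xi)\rangle|,$$
the $p$-contractive networks of depth $q$ have an $\varepsilon$-cover, consisting of such networks, whose size has logarithm at most $Cqpt\,\varepsilon^{-2}\ln^4(et/\varepsilon)$.

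This cover lets us separate errors from resilient examples, without assuming any stability at the errors.

**Lemma 4.5.** Fix $2m$ labeled points, $\bar b\ge1$, $1\le\bar p\le2m$ and $\varepsilon\in[1/(2m),1]^{d+1}$. Put $\ell=\ln(2mk\bar b)$. There is a family of at most $\exp(C\bar p^2\ell^7\sum_i\varepsilon_i^{-2})$ subsets of the points with the following property. For every $w$ with $p(w)\le\bar p$ and $b(w)\le\bar b$, some member contains every point with $\gamma(x^d,y)\le0$ and no $\varepsilon$-resilient point.

**Theorem 4.6.** Fix $d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $d$-layer networks $w$ of all widths and all $\varepsilon\in(0,1]^{d+1}$,
$$L_0(f_w)\le\widehat L_\varepsilon(w)+\sqrt{\frac{\widehat L_\varepsilon(w)\,K}m}+\frac Km,\tag{3}$$
where
$$K=C\Big(p(w)^2\,\ln^7\!\big(2mk\,b(w)\big)\sum_{i=1}^{d+1}\frac1{\varepsilon_i^2}+\ln\frac1\delta\Big).$$

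Multiplying the layers by positive scalars does not change $L_0$, so the theorem may be applied to any such rescaling. One choice gives the counterpart of (1).

**Corollary 4.7.** On the event of Theorem 4.6, the following holds for all networks and all constants in Definition 4.2. Let $\widehat L$ be the fraction of training examples that violate one of conditions 1–4 or have $x=0$, and let $\mu=\min_i\mu_i$. Then (3) holds with $\widehat L$ in place of $\widehat L_\varepsilon$ and
$$K=C\Big(\alpha^2\min\Big\{\rho,\frac{c^2}{\mu^2}\Big\}^2\Big(\sum_{i=1}^d\kappa_i^{2/3}\Big)^3\ln^7\frac{2mkc}\mu+\ln\frac1\delta\Big).$$
In particular, suppose the normalized training margins $\gamma(x^d,y)/\|x^d\|$ have mean $r>0$ and standard deviation $\lambda r$. If conditions 1–3 hold on the whole training set with $\alpha=2/r$, then
$$L_0(f_w)\le6\lambda^2+\frac{2K}m .$$

**Proposition 4.8.** For every $m\ge2$ there is a distribution with $k=2$ such that, for every training set of size $m$, the following networks exist.

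(a) For each $n\in[m]$, a one-layer network with $p(w)\le2$ and $b(w)\le2\sqrt m$, for which $\widehat L_\varepsilon=0$ at $\varepsilon=(1/(10\sqrt n),1/4)$ and $L_0=10^{-4}/(\varepsilon_1^2m)$.

(b) A network with $d,\rho=O(\ln m)$, $\lambda<1/4$, $\widehat L_{r,\theta}=0$ and $L_0=1/100$. Its constants $c$, $\alpha$, $1/\mu_i$ and $1/\mu_{i,j}$ $(i<j)$, as defined in [LWZ22], are $O(1)$ on the whole support. Moreover, add independent $N(0,\nu_i^2)$ noise to the entries of each $W_i$, with any $\nu_i\le1/(60d\sqrt\rho)$. With probability at least $1-1/m$, all training margins remain at least $1/2$.

**Discussion.** In part (b) the right side of (1) tends to zero, so (1) is false as stated. Its proof uses a lower bound on interlayer smoothness that the statement omits.

When $c$, $1/\mu$ and the $\kappa_i$ are bounded, Corollary 4.7 replaces the complexity $\alpha^2d^2\rho(1+\lambda)^2/(1-\lambda)^2$ of (1) by $\widetilde O(\alpha^2d^3)$, and it gives the rate $1/m$ when $\widehat L=0$. It need not be smaller for narrow networks with large $\kappa_i$.

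To compare with (2), consider layers of comparable scale with Frobenius norms about $F\ge1$. Taking $\varepsilon_i=\Gamma/\sqrt{d+1}$ replaces $d^2\rho F^2/\Gamma^2$ by $d^2\min\{\rho,F^2\}^2/\Gamma^2$, up to constants and logarithms. The two margins are normalized differently, and [WM20] also allows reference matrices and other activations. The gap between the complexity terms is unbounded. Splitting every hidden unit into $R$ copies scaled by $R^{-1/2}$ preserves both $K$ and $\widehat L_\varepsilon$, while (1) and (2) diverge with $R$.

Finally, normalize $\|W_i\|_2=1$. An example with $\|x\|=1$ and margin at least $\gamma$ is resilient for $\varepsilon_i=\gamma/(5d)$, because every run has $s_d\le2$ and $\|z^d-x^d\|\le2\gamma/5$. Thus the theorem also gives a width-free spectrally normalized bound that is quadratic in $1/\gamma$, where the corresponding dependence in [Sha26] is quartic. The result of [Sha26] has better depth dependence and covers other activations.

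## 5 Proofs

We use three standard facts. Here $g$ is a standard Gaussian vector and the $\zeta_j$ are independent uniform signs.

- **Dual Sudakov inequality** [PT86]. For a seminorm $|\cdot|$, the Euclidean unit ball has a $\beta$-cover in $|\cdot|$, with centers in the ball, of log-size at most $C(\mathbb E|g|)^2/\beta^2$.
- **Dudley's bound** (see [BFT17]). If $\mathcal A\subset\mathbb R^N$ lies in the ball of radius $R$ and has Euclidean covering numbers $\mathcal N(\beta)$, then
$$\mathbb E\sup_{a\in\mathcal A}\langle\zeta,a\rangle\le CR+C\int_{R/\sqrt N}^R\sqrt{\ln\mathcal N(\beta)}\,d\beta .$$
- **Change of measure.** Data processing gives $\mathrm{KL}(Q\|\Pi)\ge Q(A)\ln(1/\Pi(A))-\ln2$. Hence
$$Q(A)\ge\tfrac12\quad\Longrightarrow\quad\Pi(A)\ge\tfrac14e^{-2\mathrm{KL}(Q\|\Pi)}.\tag{4}$$

We begin with two auxiliary lemmas. The first uses the argument of [HKZ12].

**Lemma 5.1.** Let $X_a$, for $a$ in a finite set $A$, be random vectors with $\mathbb Ee^{\langle v,X_a\rangle}\le e^{\nu^2\|v\|^2/2}$ for all $v$. For every matrix $D$,
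$$\mathbb E\max_a\|DX_a\|^2\le2\nu^2\|D\|_F^2+4\nu^2\|D\|_2^2\ln|A|.$$

*Proof.* Assume $D\neq0$ and put $s=1/(2\nu^2\|D\|_2^2)$. Then
$$\mathbb Ee^{s\|DX_a\|^2/2}=\mathbb Ee^{\sqrt s\langle D^\top g,X_a\rangle}\le\prod_j\big(1-s\nu^2\sigma_j(D)^2\big)^{-1/2}\le e^{s\nu^2\|D\|_F^2}.$$
Sum over $a$ and apply Jensen's inequality. ∎

**Lemma 5.2.** Let $(v_j,w_j)_{j\le N}$ be independent copies of a pair $(v,w)$ with $\|v\|^2,\|w\|^2\le2p$ and $\|\mathbb Evv^\top\|_2,\|\mathbb Eww^\top\|_2\le1$. Put $\omega=\sqrt{p\ln^3(2N)/N}$. If $\chi$ is $1$-Lipschitz and $\chi(0)=0$, then
$$\mathbb E\sup_{\|a\|\le1}\Big\|\frac1N\sum_jv_j\chi(\langle w_j,a\rangle)-\mathbb E\,v\chi(\langle w,a\rangle)\Big\|\le C(\omega+\omega^2).$$
In particular, the same bound holds for the expected spectral error of the empirical second-moment matrices of $v$ and of $w$.

*Proof.* Symmetrize and condition on the sample. Let $H^2=\max\{\|\sum_jv_jv_j^\top\|_2,\|\sum_jw_jw_j^\top\|_2\}$. For $u,a$ in the unit balls, the vectors $(\langle v_j,u\rangle\chi(\langle w_j,a\rangle))_j$ have norm at most $H\sqrt{2p}$. The distance between two of them is at most
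$$H\Big(\max_j|\langle v_j,u-u'\rangle|+\max_j|\langle w_j,a-a'\rangle|\Big).$$
Both seminorms have Gaussian mean at most $2\sqrt{p\ln(2N)}$. Dual Sudakov therefore gives $\ln\mathcal N(\beta)\le CpH^2\ln(2N)/\beta^2$. By Dudley's bound, the left side of the lemma is at most $C\omega\,\mathbb EH/\sqrt N$.

Apply this first to the pair $(v,v)$, with $\chi$ the identity. The expected second-moment error $Y$ satisfies $Y\le C\omega\sqrt{1+Y}$, so $Y\le C(\omega+\omega^2)$. The same holds for $w$. Thus $\mathbb EH/\sqrt N\le C(1+\omega)$, which gives the general case. ∎

### 5.1 Proof of Lemma 4.4

We first replace one hidden layer by features whose number does not depend on its width.

**Lemma 5.3.** There is an absolute constant $C_0\ge2$ with the following property. Let $1\le p\le t$, let $n,J\ge1$ be integers, let $\nu\in(0,1]$, and put $\Lambda=J+\ln(et)$. There are a Gaussian measure $\Pi$ and continuous maps $(\beta,a)\mapsto\psi_\beta(a)$ on inputs $a\in\mathbb R^n$, depending only on $n,t,J,\nu$, such that the following holds.

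Let $A$ be a subset of the unit ball with $\ln|A|\le t$. Let $W,V$ have spectral norms at most $1$ and squared Frobenius norms at most $p$. Then there is a matrix $V'$ with $\|V'\|_2\le C_0$ and $\|V'\|_F^2\le4p$ for which
$$\|V'\psi_\beta(a)-V\phi(Wa)\|\le C_02^{-J},\qquad\|\psi_\beta(a)\|\le\|Wa\|+C_0(\nu+2^{-J/2})\tag{5}$$
hold for all $a\in A$, on a set of $\beta$ of $\Pi$-measure at least $\exp(-Cpt\Lambda^44^J/\nu^2)$.

*Proof.* **Construction.** Pick a hidden unit $I$ with probability $\pi_I$ proportional to $\|V_{\cdot I}\|^2+\|W_{I\cdot}\|^2$, and put $(v,w)=(V_{\cdot I},W_{I\cdot})/\sqrt{\pi_I}$. If both matrices vanish, take $v=w=0$. Then $\|v\|^2+\|w\|^2\le2p$, and homogeneity of $\phi$ gives
$$\mathbb Evv^\top=VV^\top,\qquad\mathbb Eww^\top=W^\top W,\qquad\mathbb E\,v\phi(\langle w,a\rangle)=V\phi(Wa).$$

For $l=0,\dots,J$, set $N_l=4^{J-l}\lceil t\Lambda^3\rceil$ and $\nu_l=2^{-l}\nu$. Draw independent copies $(v_{lj},w_{lj})$, $j\le N_l$. With independent standard Gaussian vectors $g_{lj},g'_{lj}$, let $\beta$ consist of
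$$\beta_{lj}=w_{lj}+\nu_lg_{lj}\quad(l\ge0),\qquad\beta'_{lj}=w_{lj}+\nu_{l-1}g'_{lj}\quad(l\ge1).$$
Let $\Pi$ be the law of $\beta$ when all $w_{lj}$ are replaced by zero. Define
$$D_{0j}=\phi(\langle\beta_{0j},a\rangle),\qquad D_{lj}=\phi(\langle\beta_{lj},a\rangle)-\phi(\langle\beta'_{lj},a\rangle)\quad(l\ge1).$$
The coordinates of $\psi_\beta(a)$ are $2^{l/2}D_{lj}/\sqrt{N_l}$, and the corresponding columns of $V'$ are $2^{-l/2}v_{lj}/\sqrt{N_l}$. In particular, $\|V'\|_F^2\le4p$.

Since $\ln(2N_l)\le C\Lambda$, Lemma 5.2 applies at level $l$ with $\omega\le C2^{l-J}$. Hence
$$\mathbb E\Big\|N_l^{-1}\sum_jv_{lj}v_{lj}^\top\Big\|_2\le C,\qquad\text{and so}\qquad\mathbb E\|V'\|_2^2\le C.\tag{6}$$

**Approximation error.** Put $\Delta_{0j}=D_{0j}-\phi(\langle w_{0j},a\rangle)$, and $\Delta_{lj}=D_{lj}$ for $l\ge1$. The expectations telescope, so $V'\psi_\beta(a)-V\phi(Wa)$ is the sum of
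$$\frac1{N_0}\sum_jv_{0j}\phi(\langle w_{0j},a\rangle)-V\phi(Wa),\tag{7}$$
$$\sum_{l=0}^J\frac1{N_l}\sum_j\big(v_{lj}\Delta_{lj}-\mathbb E\,v_{lj}\Delta_{lj}\big),\tag{8}$$
$$\mathbb E\,v\big[\phi(\langle w+\nu_Jg,a\rangle)-\phi(\langle w,a\rangle)\big].\tag{9}$$
By Lemma 5.2, the expected maximum norm of (7) is at most $C2^{-J}$. Testing (9) against a unit vector and using Cauchy–Schwarz bounds its norm by $\nu_J\le2^{-J}$.

For (8), symmetrize each level and condition on the pairs $(v_{lj},w_{lj})$. Each $|\Delta_{lj}|$ is at most the absolute value of a centered Gaussian of variance at most $5\nu_l^2$. The independent symmetric variables $\zeta_j\Delta_{lj}$ therefore satisfy the hypothesis of Lemma 5.1 with parameter $\sqrt5\,\nu_l$. Use the matrix with columns $v_{lj}/\sqrt{N_l}$, and then (6). The expected maximum norm of level $l$ is at most
$$C\nu_l\sqrt{(p+t)/N_l}\le C2^{-J}\Lambda^{-3/2}.$$
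There are $J+1\le\Lambda$ levels. The total error thus has expected maximum at most $C2^{-J}$.

**Feature norm.** Lemma 5.1 with the identity matrix gives
$$\mathbb E\max_{a\in A}\sum_l\frac{2^l}{N_l}\sum_j\Delta_{lj}^2\le C\sum_l2^l\nu_l^2\Big(1+\frac t{N_l}\Big)\le C\nu^2.\tag{10}$$
The remaining part of $\psi_\beta(a)$ has squared norm at most
$$\frac1{N_0}\sum_j\langle w_{0j},a\rangle^2\le\|Wa\|^2+\Big\|\frac1{N_0}\sum_jw_{0j}w_{0j}^\top-W^\top W\Big\|_2.$$
The last term has expectation at most $C2^{-J}$ by Lemma 5.2.

**Conclusion.** Apply Markov's inequality to this last term, to (10), to the total error, and to $\|V'\|_2^2$. For a large absolute $C_0$, both (5) and $\|V'\|_2\le C_0$ hold with probability at least $1/2$.

Fix pairs $(v_{lj},w_{lj})$ for which the conditional probability is at least $1/2$. This fixes $V'$. The conditional law $Q$ of $\beta$ is a translate of $\Pi$, and
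$$\mathrm{KL}(Q\|\Pi)\le\sum_l\frac{2pN_l}{\nu_l^2}\le\frac{Cpt\Lambda^44^J}{\nu^2}.$$
Now use (4). ∎

*Proof of Lemma 4.4.* Put $\varepsilon'=\varepsilon/4$ and $C_1=1+C_0$. Choose $\nu=1/(10C_0C_1)$, and choose $J$ with $2^J\le C/\varepsilon$ such that
$$5C_0C_12^{-J}\le\varepsilon'/2,\qquad5C_0C_12^{-J/2}\le1/2.$$
Define a random function, independent of the network to be approximated, by
$$a^1=(\xi_1,\xi_0),\qquad a^{l+1}=\big(\xi_{l+1},\,5C_1\psi_{\beta_l}(a^l/5)\big),\qquad h(\xi,u)=\langle u,\beta_qa^q\rangle.$$
The parameters $\beta_1,\dots,\beta_{q-1}$ are drawn independently from the measures of Lemma 5.3. The matrix $\beta_q$ has independent centered Gaussian entries of variance $\varepsilon'^2/(50\ln(4|T|))$.

Fix a $p$-contractive network. On $T$ it satisfies $\|z^l\|\le2$ for all $l$. Call $(\beta_1,\dots,\beta_{l-1})$ *good* if there is a matrix $\widetilde W_l$ with $\|\widetilde W_l\|_2\le C_1$ and $\|\widetilde W_l\|_F^2\le5p$ such that, throughout $T$,
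$$\|a^l\|\le5,\qquad\|\widetilde W_la^l-z^l\|\le\varepsilon'.$$
The empty prefix is good, with $\widetilde W_1=[U_1,S_1]$.

Given a good prefix, apply Lemma 5.3 to $W=\widetilde W_l/C_1$, $V=S_{l+1}$ and the inputs $a^l/5$. Put $\widetilde W_{l+1}=[U_{l+1},V']$, which has the required norms. When (5) holds,
$$\|\widetilde W_{l+1}a^{l+1}-z^{l+1}\|\le\frac{\varepsilon'}2+\|S_{l+1}\|_2\,\|\widetilde W_la^l-z^l\|\le\varepsilon'.$$
The feature part of $a^{l+1}$ has norm at most $\|\widetilde W_la^l\|+1\le4$, so $\|a^{l+1}\|\le5$. A good prefix therefore extends to a good prefix with probability at least $e^{-K_0}$, where $K_0=Cpt\,\varepsilon^{-2}\ln^4(et/\varepsilon)$.

For the last layer, center the law of $\beta_q$ at $\widetilde W_q$. A Gaussian union bound shows that $|\langle u,(\beta_q-\widetilde W_q)a^q\rangle|\le\varepsilon'$ throughout $T$ with probability at least $1/2$. The divergence of this shift is at most $Cpt/\varepsilon^2$. By (4), the same event has probability at least $e^{-K_0}$ under the centered law.

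Integrating successively, $h$ is within $\varepsilon/2$ of $\langle u,z^q\rangle$ throughout $T$ with probability at least $e^{-qK_0}$. These events are disjoint for networks at distance greater than $\varepsilon$. A maximal separated family thus has at most $e^{qK_0}$ members, and it is an $\varepsilon$-cover. ∎

### 5.2 Proof of Lemma 4.5

Points with $x=0$ have margin zero and are not resilient. We include them in every subset, and assume $x\ne0$ below.

**Step 1: leading coordinates as inputs.** Split the singular value decomposition as
$$W_i=U_i\Sigma_iQ_i^\top+S_i,$$
where $\Sigma_i$ contains the $n_i\le4\bar p$ singular values above $1/2$. The columns of $U_i$ and $Q_i$ are orthonormal, and those of $Q_i$ span $E_i$. Also $U_i^\top S_i=0$, $\|S_i\|_2\le1/2$ and $\|S_i\|_F^2\le\bar p$.

For arbitrary vectors $\tau_i\in\mathbb R^{n_i}$, define
$$z^0=x,\qquad z^i=U_i\tau_i+S_i\phi(z^{i-1}),\qquad B_i=\max\{\|x\|,\|\tau_1\|,\dots,\|\tau_i\|\}.$$
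Induction gives $\|z^i\|\le2B_i$. Since $\tau_i=U_i^\top z^i$, we also have $B_i\le s_i=\max_{j\le i}\|z^j\|$. Put
$$G_i=Q_i^\top\phi(z^{i-1}),\qquad R_i=\Sigma_i^{-1}\tau_i-G_i\quad(i\le d),\qquad G_{d+1}=z^d.$$
Then $\|G_i\|\le2B_{i-1}$, and direct substitution gives
$$z^i=W_i\big(\phi(z^{i-1})+Q_iR_i\big).$$
This has two consequences.

- If $\|R_i\|\le\varepsilon_iB_{i-1}$ for every $i\le d$, then $z$ is an $\varepsilon$-run.
- The choice $\tau_i=U_i^\top x^i$ gives $z^i=x^i$ and $R_i=0$ for every $i$.

**Step 2: approximating the $G_i$.** Fix $n_1,\dots,n_d$. We claim that for each $i\le d+1$ there is a family of log-size at most $C\bar p^2\ell^7/\varepsilon_i^2$, independent of $w$, that contains a function $\widehat G_i$ with
$$\|\widehat G_i(x,\tau)-G_i(x,\tau)\|\le\varepsilon_iB_{i-1}/8\tag{11}$$
for all the given $x$ and **all** $\tau$. For $i=d+1$ the norm in (11) is the maximum norm.

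The function $G_i$ is positively homogeneous in $(x,\tau_1,\dots,\tau_{i-1})$. After division by $B_{i-1}$, all these inputs lie in unit balls. For $i\le d$, the function $G_i/2$ is a $4\bar p$-contractive network whose top layer has $U=0$ and $S=Q_i^\top/2$. The function $G_{d+1}$ is itself such a network. We approximate this network in three stages.

First, keep only its last $q=\lceil\log_2(200/\varepsilon_i)\rceil$ layers, replacing the preceding state by zero. If it has at most $q$ layers, keep them all. By contraction, the error is at most $2^{1-q}\le\varepsilon_i/100$.

Second, round each remaining $\tau_l/B_{i-1}$ to an $(\varepsilon_i/200)$-net of its unit ball. Round $x/B_{i-1}$ to a grid of the same spacing on the segment from $0$ to $x/\|x\|$. Contraction bounds the resulting error by $\varepsilon_i/100$.

Third, let $T$ pair each rounded input with each direction in a $1/2$-net of the unit sphere of $\mathbb R^{n_i}$. For $i=d+1$, use the $k$ coordinate vectors instead. Then
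$$\ln|T|\le\ln(2mk)+Cq\bar p\ln(C/\varepsilon_i)\le C\bar p\ell^2.$$
Apply Lemma 4.4 with accuracy $\varepsilon_i/100$. The cover has log-size at most $C\bar p^2\ell^7/\varepsilon_i^2$. Its centers are vector-valued networks, so the vector error is at most $2\varepsilon_i/100$.

The three errors sum to at most $4\varepsilon_i/100$. Undoing the factor $1/2$ and the normalization proves (11). If $n_i=0$, there is nothing to approximate.

**Step 3: the subsets.** Round each entry of $\Sigma_i$ up to a geometric grid of ratio $1+\varepsilon_i/32$, obtaining $\widehat\Sigma_i$. Then
$$\|(\widehat\Sigma_i^{-1}-\Sigma_i^{-1})\tau_i\|\le\frac{\varepsilon_i}{32}\|\Sigma_i^{-1}\tau_i\|.\tag{12}$$
The number of choices for all $n_i$ and $\widehat\Sigma_i$ has logarithm at most $Cd\bar p\ell$.

For each choice of these data and of $\widehat G_1,\dots,\widehat G_{d+1}$, select the points $(x,y)$ for which some $\tau$ satisfies
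$$\|\widehat\Sigma_i^{-1}\tau_i-\widehat G_i\|\le\frac{\varepsilon_iB_{i-1}}2\quad(i\le d),\qquad\gamma(\widehat G_{d+1},y)\le\frac{\varepsilon_{d+1}B_d}2.\tag{13}$$
The number of resulting subsets is within the claimed bound. Consider the subset associated with $w$.

Suppose $\gamma(x^d,y)\le0$, and take $\tau_i=U_i^\top x^i$. By (11) and (12), the norms in (13) are at most $\frac3{16}\varepsilon_iB_{i-1}$, and the margin is at most $\varepsilon_{d+1}B_d/4$. So the point is selected.

Conversely, suppose (13) holds. Then
$$\|R_i\|\le\Big(\frac12+\frac18\Big)\varepsilon_iB_{i-1}+\frac{\varepsilon_i}{32}\big(\|R_i\|+2B_{i-1}\big),$$
which implies $\|R_i\|\le\varepsilon_iB_{i-1}$. By Step 1, $z$ is an $\varepsilon$-run. Its margin is at most $\frac34\varepsilon_{d+1}B_d\le\varepsilon_{d+1}s_d$, so the point is not resilient. ∎

### 5.3 Proof of Theorem 4.6

Fix powers of two $\bar p,\bar b,1/\varepsilon_i\ge1$, with $\bar p,1/\varepsilon_i\le2m$. Let $N$ be the size bound of Lemma 4.5, and put
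$$\delta'=\frac\delta{4\bar p\bar b\prod_i(2/\varepsilon_i)},\qquad\eta^2=\frac{4\ln(4N/\delta')}m.$$
Consider the event that some $w$ with $p(w)\le\bar p$ and $b(w)\le\bar b$ satisfies $L_0-\widehat L_\varepsilon>\eta\sqrt{L_0}$. Such a network has $L_0>\eta^2>1/m$.

A binomial variable with success probability above $1/m$ is at least its mean with probability at least $1/4$ [GM14]. So, with probability at least $1/4$, an independent second sample of size $m$ has error frequency at least $L_0$.

In that case Lemma 4.5, applied to the pooled sample, gives a subset with frequencies $f\le\widehat L_\varepsilon$ on the first sample and $f'\ge L_0$ on the second. The function $(f'-f)/\sqrt{f'+f}$ increases in $f'$ and decreases in $f$. Therefore
$$\frac{f'-f}{\sqrt{f'+f}}\ge\frac{L_0-\widehat L_\varepsilon}{\sqrt{L_0+\widehat L_\varepsilon}}>\frac\eta{\sqrt2}.$$
Condition on the pooled points, and exchange the $j$-th points of the two samples independently with probability $1/2$. For a fixed subset, $m(f'-f)$ is a signed sum whose squared coefficients total at most $m(f'+f)$. By Hoeffding's inequality, the last display has probability at most $e^{-m\eta^2/4}$. The original event thus has probability at most $4Ne^{-m\eta^2/4}=\delta'$.

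The numbers $\delta'$ sum to at most $\delta$. Outside the union of these events, solving the quadratic inequality gives
$$L_0\le\widehat L_\varepsilon+\eta\sqrt{\widehat L_\varepsilon}+\eta^2.$$
For arbitrary $w$ and $\varepsilon$, the theorem is trivial if $p(w)>m$ or some $\varepsilon_i<1/m$. Otherwise round $p(w)$ and $b(w)$ up, and each $\varepsilon_i$ down, to powers of two. This does not increase $\widehat L_\varepsilon$, and it gives $m\eta^2\le K$. ∎

### 5.4 Proof of Corollary 4.7

Conditions 1–4 are invariant under positive rescaling of the layers, so assume $\|W_i\|_F=c/\mu_i$. Then $p(w)\le\min\{\rho,c^2/\mu^2\}$ and $b(w)\le c/\mu$. On an example satisfying conditions 1 and 2, the norms $\|x^i\|$ are nondecreasing. Set
$$a=\frac1{4\alpha},\qquad\varepsilon_i=\frac{a\,\kappa_i^{-1/3}}{5\sum_j\kappa_j^{2/3}}\quad(i\le d),\qquad\varepsilon_{d+1}=\frac1{2\alpha}.$$
Thus $\sum_{i\le d}\kappa_i\varepsilon_i=a/5$, and $\sum_{i\le d+1}\varepsilon_i^{-2}\le C\alpha^2(\sum_i\kappa_i^{2/3})^3$.

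Take an example satisfying conditions 1–4. We show by induction that every run has $\|z^j-x^j\|\le a\|x^j\|$. We have the telescoping identity
$$z^j-x^j=\sum_{i\le j}\Big[M^{i,j}\big(\phi(z^{i-1})+\eta_i\big)-M^{i,j}\big(\phi(z^{i-1})\big)\Big].$$
By the induction hypothesis, $\|\eta_i\|\le2\varepsilon_i\|x^{i-1}\|$. The two arguments are within $(a+2\varepsilon_i)\|x^{i-1}\|$ and $a\|x^{i-1}\|$ of $\phi(x^{i-1})$, so condition 3 applies. It gives
$$\frac{\|z^j-x^j\|}{\|x^j\|}\le\sum_{i\le j}\Big(2\kappa_i\varepsilon_i+\frac{2a+2\varepsilon_i}{4d}\Big)\le\frac52\sum_{i\le d}\kappa_i\varepsilon_i+\frac a2=a.$$
Consequently $s_d\le\frac54\|x^d\|$, and
$$\gamma(z^d,y)\ge\Big(1-\frac{\sqrt2}4\Big)\frac{\|x^d\|}\alpha>\frac{5\|x^d\|}{8\alpha}\ge\varepsilon_{d+1}s_d.$$
The example is resilient. Hence $\widehat L_\varepsilon\le\widehat L$, and Theorem 4.6 gives the first claim.

For the second claim, note that $r\le\sqrt2$, so $\alpha=2/r\ge1$. By Cantelli's inequality, at most a fraction $4\lambda^2$ of the normalized margins are below $r/2$. Finally, use $\sqrt{\widehat LK/m}\le(\widehat L+K/m)/2$. ∎

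### 5.5 Proof of Proposition 4.8

Let $x=(1,e_s)$ with $s$ uniform in $[100m]$, and let $y=1$. For a set $A$ of indices, write $\mathbf 1_A(x)$ for the linear functional that sums the coordinates of the second block indexed by $A$. We always choose $A$ disjoint from the training indices.

**(a)** Take $|A|=n$ and $f_w(x)=(x_1,2\cdot\mathbf 1_A(x))$. The singular values are $1$ and $2\sqrt n$, and the error is $n/(100m)$. On a training example, a perturbation of norm at most $\sqrt2/(10\sqrt n)$ changes the two scores by at most $0.15$ and $0.29$. So $s_1=\sqrt2$, and the margin is at least $0.56>s_1/4$.

**(b)** Take $|A|=m$, $d=\lceil\log_2\sqrt m\rceil+2$, $q=\lceil C\ln m\rceil$, $\rho=q+3$ and $t_i=2^{i-d+1}$. Then $t_1\le m^{-1/2}$ and $t_{d-1}=1$. Define the hidden layers and the output by
$$x^i=\Big(v_i,\ u_i-\frac{t_iv_i}4,\ u_i-\frac{3t_iv_i}4,\ 0_q\Big)\quad(i<d),\qquad x^d=(v_d,u_d).$$
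Here $v_1=x_1$ and $u_1=t_1\mathbf 1_A(x)$. For $i\ge2$, with $h=\phi(x^{i-1})$,
$$v_i=h_1,\qquad u_i=4h_2-4h_3-\frac4{\sqrt q}\sum_{j>3}h_j.$$
We have $v_i=1$ throughout, with $u_i=t_i$ on $A$ and $u_i=0$ elsewhere. The output is $(1,2)$ on $A$ and $(1,0)$ elsewhere. Hence $L_0=1/100$, $r=0.98$ and $\theta^2=0.0396$. Every training margin equals $1$, which lies in $(r-\theta,r+\theta]$.

All Frobenius norms are $O(1)$, and all activation norms lie in $[1,3]$. This bounds $c$, $\alpha$ and $1/\mu_i$, and also the Jacobians between consecutive layers.

An infinitesimal change in $u_{i+1}$ does not affect $u_{i+2}$: the two gates are either both inactive or cancel. For $j\ge i+2$, the Jacobian from $x^i$ to $x^j$ is therefore $x^je_1^\top$, under any convention for $\phi'(0)$. So $1/\mu_{i,j}=O(1)$ as well.

Now add the weight noise and fix a training example. Conditionally on the earlier layers, the noise at layer $i$ is $\nu_i\|h\|g$, where $h$ is the input of that layer and $g$ is standard Gaussian. Except with probability $Cde^{-q/C}\le m^{-2}$, every layer has $\|g\|\le3\sqrt\rho$, and every hidden layer has
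$$g_2\le\frac{\sqrt q}4\le\frac1{\sqrt q}\sum_{j>3}\phi(g_j).$$
On this event we argue by induction that $\|h\|\le2$, $|v_i-1|\le(i-1)/(10d)$ and $u_i\le0$ at layer $i$.

These bounds hold for $i=1$. If they hold at layer $i$, the noise has norm at most $1/(10d)$, and the second and third pre-activations are nonpositive before the noise is added. This preserves the first two bounds, and
$$u_{i+1}\le4\nu_i\|h\|\Big(\phi(g_2)-\frac1{\sqrt q}\sum_{j>3}\phi(g_j)\Big)\le0.$$
The output margin is therefore at least $0.9-\sqrt2/10>1/2$. A union bound over the training set completes the proof. ∎

## 6 Conclusion

The distribution of resilience on the training set controls the test error of a deep ReLU network, with no dependence on the width or on a product of norms. The dependence on the margin is quadratic and the rate is $1/m$, both optimal up to logarithms. We have not shown that the dependence on the effective rank or the depth is optimal, and we have not optimized the logarithms. Checking resilience is a nonconvex problem in at most $4d\,p(w)$ variables per example. We give no efficient algorithm for it and make no numerical claims about trained networks.

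## References

- [AGNZ18] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- [BFT17] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- [CMS21] C. Cortes, M. Mohri, A. T. Suresh. Relative deviation margin bounds. ICML, 2021.
- [DG24] A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.
- [GM14] S. Greenberg, M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. Statistics & Probability Letters, 2014.
- [GRS18] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- [GZ13] W. Gao, Z.-H. Zhou. On the doubt about margin explanation of boosting. Artificial Intelligence, 2013.
- [HJTW21] D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. ICLR, 2021.
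- [HKZ12] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability, 2012.
- [JKMB19] Y. Jiang, D. Krishnan, H. Mobahi, S. Bengio. Predicting the generalization gap in deep networks with margin distributions. ICLR, 2019.
- [LLM+06] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. NeurIPS, 2006.
- [LWZ22] S.-H. Lyu, L. Wang, Z.-H. Zhou. Improving generalization of deep neural networks by leveraging margin distribution. Neural Networks, 2022. arXiv:1812.10761.
- [LX26] S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
- [NBS18] B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- [NK19] V. Nagarajan, J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019.
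- [PT86] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. Proceedings of the AMS, 1986.
- [Rud99] M. Rudelson. Random vectors in the isotropic position. Journal of Functional Analysis, 1999.
- [SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. Annals of Statistics, 1998.
- [Sha26] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- [WM20] C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020. arXiv:1910.04284.
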